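# The Fat-Shattering Dimension of Classifiers Constrained by Generative Prior Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a generative prior reduces the capacity of a large-margin classifier. Epshteyn and DeJong (2006) proved that a sufficiently confident elliptical prior multiplies the usual bound $R^2/\gamma^2$ on the fat-shattering dimension by a factor smaller than one. We give upper and lower bounds for every such prior and every margin, in terms of the eigenvalues of linear combinations of the scale matrices. The bounds agree up to universal constants and an additive logarithm of the number of features, and this logarithm is necessary. They require no convexity and apply to any closed constraint on a fixed number of linear and quadratic forms. Up to the same terms, they also determine the optimal sample complexity of learning with the prior.

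## 1. Introduction

Prior knowledge is valuable because it can take the place of labeled examples. A learner that restricts its hypotheses to those agreeing with a domain theory should need less data than an unrestricted learner. How much less? An upper bound cannot settle this question, since it may overlook most of the benefit.

In this work, we answer the question for the framework of Epshteyn and DeJong (2006). Each of the two labels has an elliptical generative model, whose mean is known to lie in an ellipsoid. A hyperplane is admissible if it has small error under some choice of the means. Their generalization theorem bounds the fat-shattering dimension of the admissible hyperplanes by enclosing their normals in a spherical cap. It applies only to confident priors, uses one eigenvalue of each matrix, and has no accompanying lower bound.

The main obstacle to a sharp result is that the admissible normals need not form a convex cone. Passing to the convex hull can increase the fat-shattering dimension exponentially. We therefore work with the constraints directly. We show that a set defined by a few quadratic forms can shatter more than logarithmically many points only if it contains a round sphere which shatters a constant fraction as many. The radius of this sphere is given by a spectral formula.

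Section 2 recalls the earlier bound and shows what it misses. Section 3 contains definitions and tools. Our results appear in Section 4, related work in Section 5, and open problems in Section 6. The main proofs are in Appendices A and B.

## 2. Angular vs. Spectral Measures of Prior Knowledge

Throughout, $n\ge2$, the instances satisfy $x\in\mathbb R^n$ and $\|x\|\le R$, and $\lambda_1(P)\le\dots\le\lambda_n(P)$ are the eigenvalues of a symmetric matrix $P$. A prior consists of vectors $t_i$, positive definite matrices $\Sigma_i,\Omega_i$ ($i=1,2$), and constants $\beta,\varphi\ge0$. The class $F$ consists of the functions $x\mapsto w^Tx$ with $\|w\|=1$ for which some $\mu_1,\mu_2$ satisfy
$$(-1)^iw^T\mu_i\ge\beta\|\Sigma_i^{1/2}w\|,\qquad \|\Omega_i^{-1/2}(\mu_i-t_i)\|\le\varphi,\qquad i=1,2 .$$
Put $\ell_i(w)=(-1)^it_i^Tw$. Maximizing over $\mu_i$ shows that the admissible normals are
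$$W=\{w:\ \|w\|=1,\ \ \beta\|\Sigma_i^{1/2}w\|\le\ell_i(w)+\varphi\|\Omega_i^{1/2}w\|,\ \ i=1,2\}.\tag{2.1}$$
We assume that $W$ is nonempty.

Let $\sigma_i=\lambda_1(\Sigma_i)^{1/2}$ and $\omega_i=\lambda_n(\Omega_i)^{1/2}$, and let $\bar\mu_i$ be the largest value of $\|\mu_i\|$ on its ellipsoid. Theorem 6.2 of Epshteyn and DeJong (2006) gives
$$\mathrm{fat}_F(\gamma)\le4\alpha^2(1-\alpha^2)\frac{R^2}{\gamma^2},\qquad \alpha=\max_i\alpha_i,\qquad\alpha_i=\min\Big(\frac{\beta\sigma_i}{\bar\mu_i},\,1-\frac{\varphi\omega_i}{\|t_i\|}\Big),\tag{2.2}$$
provided that $\alpha_1,\alpha_2\ge1/\sqrt2$. We quote the form that their proof supports. The printed formula leaves $\mu_i$ free and has misprints, including missing square roots.

Now take $t_2=-t_1=\mathbf e_1$, $\Sigma_i=\mathrm{diag}(1,4,\dots,n^2)$, any $\Omega_i\preceq I$, $\beta=0.9$ and $\varphi=0.1$. The right side of (2.2) exceeds $0.6R^2/\gamma^2$. However, every $w\in W$ has $\sum_jj^2w_j^2\le1.5$, so Proposition 3.4 below gives the bound $2p+1.5R^2/(p\gamma)^2$ for every integer $p\ge1$. For $\gamma\le R$, the best choice of $p$ gives $O((R/\gamma)^{2/3})$. Thus a prior can change the exponent of the margin, and a sharp bound must use more than the extreme eigenvalues.

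## 3. Preliminaries

**Definition 3.1.** Points $x_1,\dots,x_m$ are *$\gamma$-shattered* by $W$, with witnesses $\tau_1,\dots,\tau_m\in\mathbb R$, if for every $b\in\{-1,1\}^m$ some $w\in W$ satisfies $b_i(w^Tx_i-\tau_i)\ge\gamma$ for all $i$. The largest such $m$ is $\mathrm{fat}_W(\gamma)$. For the set (2.1) we also write $\mathrm{fat}_F(\gamma)$.

Our argument applies to a more general family of constraints. Fix $k\ge2$, a $k\times n$ matrix $L$, and symmetric matrices $Q_1,\dots,Q_{k-1}$. Write
$$Q_0=I,\qquad q(w)=(w^TQ_jw)_{j=1}^{k-1},\qquad Q(z)=\sum_{j=1}^{k-1}z_jQ_j .$$

**Definition 3.2.** A nonempty set is *$k$-quadratic* if it has the form
$$W=\{w:\|w\|=1,\ (Lw,q(w))\in\Lambda\}$$
for a closed set $\Lambda\subseteq\mathbb R^k\times\mathbb R^{k-1}$.

The set (2.1) is $5$-quadratic. Take $(Q_1,\dots,Q_4)=(\Sigma_1,\Sigma_2,\Omega_1,\Omega_2)$, $Lw=(\ell_1(w),\ell_2(w),0,0,0)$, and
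$$\Lambda=\{(c,a):\ a\ge0,\ \ \beta\sqrt{a_i}\le c_i+\varphi\sqrt{a_{i+2}},\ \ i=1,2\}.$$

**Definition 3.3.** For $1\le r\le n$, let
$$\mathcal C_r=\{a\in\mathbb R^{k-1}:\ z^Ta\ge\lambda_r(Q(z))\text{ for all }z\in\mathbb R^{k-1}\},$$
and let $\mathcal C_r=\emptyset$ for $r>n$. Define
$$s_r=\max\{s\ge0:\ \|u\|^2+s=1,\ (Lu,\,q(u)+sa)\in\Lambda\text{ for some }u\in\mathbb R^n,\ a\in\mathcal C_r\}.$$
The *spectral dimension* of the constraints at margin $\gamma$ is
$$\Delta=\Delta(\gamma)=\max\{r\ge1:\ r\le s_rR^2/\gamma^2\}.$$
Maxima of empty sets are zero.

The set $\mathcal C_r$ is compact and convex, so the maximum defining $s_r$ is attained. Informally, $s_r$ is the part of the squared norm of $w$ that the constraints allow to move freely in order $r$ directions.

The next proposition adapts a projection argument of Sabato, Srebro, and Tishby (2010) from the instances to the normals.

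**Proposition 3.4.** *If $W$ lies within distance $\rho$ of a translate of a subspace $E$ of dimension at most $p$, then $\mathrm{fat}_W(\gamma)\le2p+\rho^2R^2/\gamma^2$.*

*Proof.* Let the $m>p$ rows of $X$ be $\gamma$-shattered, and let $P$ be the orthogonal projection onto $\{a\in\mathbb R^m:X^Ta\perp E\}$. For $a$ in this space, let $w^+,w^-$ realize the signs of $a$ and their opposites. Then
$$2\gamma\|a\|_1\le a^TX(w^+-w^-)\le2\rho\|X^Ta\|.$$
Take $a=Pb$ with $b$ uniform in $\{-1,1\}^m$. We have $\mathbb E\|a\|_1\ge\mathbb E\,b^TPb\ge m-p$ and $\mathbb E\|X^Ta\|^2\le mR^2$. Hence $m-2p\le(m-p)^2/m\le\rho^2R^2/\gamma^2$. ∎

We also use the version of Warren's (1968) theorem which allows zeros (see Goldberg & Jerrum, 1995).

**Proposition 3.5.** *If $m\ge k$, then $m$ real polynomials of degree at most $D\ge1$ in $k$ variables attain at most $(8eDm/k)^k$ sign vectors in $\{-1,0,1\}^m$.*

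## 4. Generalization Performance

Our main theorem makes no assumption on the confidence of the prior or on the conditioning of its matrices.

**Theorem 4.1.** *Let $W\subseteq\mathbb R^n$ be $k$-quadratic, let $\gamma>0$, and put $h=(5k+256)(\Delta+1)$. Then*
$$\frac{\Delta}{k}-3\ \le\ \mathrm{fat}_W(\gamma)\ \le\ \max\{50h,\ 2k\log_2(kn)\}.$$
*The lower bound holds with all witnesses equal to zero. In particular, for every generative prior,*
$$\frac{\Delta}{5}-3\ \le\ \mathrm{fat}_F(\gamma)\ \le\ \max\{14050(\Delta+1),\ 10\log_2(5n)\}.$$

*Proof.* See Appendix A. ∎

We have not optimized the constants. The logarithm is necessary, even for priors to which (2.2) applies.

**Theorem 4.2.** *For every $n\ge3$ there is a prior with $\alpha_1,\alpha_2>0.89$ such that $W$ consists of $n$ linearly independent vectors, $\Delta(\gamma)\le20$ for all $\gamma$, and*
$$\mathrm{fat}_F(\gamma)=\lfloor\log_2n\rfloor\qquad\text{for }0<\gamma\le R/(40\sqrt{\log_2n}).$$

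*Proof.* See Appendix B. ∎

For this prior, Theorem 4.1 gives $O(\log n)$ at every margin. The convex hull of $W$ is an $(n-1)$-dimensional simplex, so it shatters $n-1$ points at small margins. Any bound obtained by enclosing $W$ in a convex set is then exponentially too large.

The following estimates are free of $n$. The first improves (2.2) whenever that bound applies. The other two are sharp for special families of priors. Define
$$\kappa=\min\{\|c\|:\ c\in\mathbb R^n,\ \ell_i(c)\ge\beta\sigma_i-\varphi\omega_i,\ i=1,2\}.$$

**Theorem 4.3.**

1. *Every prior satisfies $\mathrm{fat}_F(\gamma)\le(1-\kappa^2)R^2/\gamma^2$. Under the hypotheses of (2.2), $1-\kappa^2\le4\alpha(1-\alpha)$. This improves (2.2) by a factor of at least $\alpha(1+\alpha)>1.2$.*

2. *If all $\Sigma_i,\Omega_i$ are multiples of $I$, then $\mathrm{fat}_F(\gamma)=\lfloor(1-\kappa^2)R^2/\gamma^2\rfloor$ whenever this integer is at most $n-2$.*

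3. *Suppose that $\Omega_i=c_i^2\Sigma_i$ with $c_i>0$ and $\beta_i=\beta-\varphi c_i>0$. Suppose also that the open convex set $\{w:\|w\|<1,\ \beta_i\|\Sigma_i^{1/2}w\|<\ell_i(w),\ i=1,2\}$ is nonempty. Let $H$ be the Hessian of*
$$-\log(1-\|w\|^2)-\sum_{i=1}^2\log\big(\ell_i(w)^2-\beta_i^2w^T\Sigma_iw\big)$$
*at its minimizer $w^*$ on that set, and let $d=\max\{j\le n:j\lambda_j(H)\le R^2/\gamma^2\}$. Then $d-1\le\mathrm{fat}_F(\gamma)\le102d+100$.*

*Proof.* See Appendix B. ∎

We now turn to generalization. Call a distribution of labeled examples $(x,y)$ *$\gamma$-realizable* if some $w\in W$ has $yw^Tx\ge\gamma$ almost surely.

**Corollary 4.4.** *Fix a generative prior and $\gamma>0$, and let $h=281(\Delta+1)$.*

1. *For any distribution, with probability at least $1-\delta$ over $m\ge h$ independent examples, every $w\in W$ with margin at least $\gamma$ on the sample satisfies*
$$\Pr(yw^Tx\le0)\le\frac2m\Big(3h\log_2\frac{4em}{h}+5\log_2(5n)+\log_2\frac2\delta\Big).$$

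2. *Let $\varepsilon\le1/8$ and $\delta\le1/100$. The optimal number of examples for achieving error $\varepsilon$ with probability $1-\delta$ on all $\gamma$-realizable distributions is $O((\Delta+\log(n/\delta))/\varepsilon)$. If $\Delta>20$, it is also $\Omega((\Delta+\log(1/\delta))/\varepsilon)$.*

*Proof.* See Appendix B. ∎

The first part holds however the classifier was chosen from $F$. The second shows that, once $\Delta>\max\{20,\log n\}$, the spectral dimension determines the sample complexity up to universal constants.

## 5. Related Work

The closest result is the bound (2.2). Tulabandhula and Rudin (2014) bound the Rademacher complexity of linear classes under convex quadratic and conic side constraints, and give a lower bound in the quadratic case. Mendelson and Schechtman (2004) estimate shattering dimensions of symmetric convex sets of linear functionals. Theorem 4.2 shows that bounds for convex sets cannot give Theorem 4.1.

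Sabato et al. (2010) describe large-margin learning through a fixed-point equation for the spectrum of the data. The definition of $\Delta$ has the same shape, but concerns the constraints on the classifier. For unconstrained halfspaces, Larsen and Schalburg (2025) prove tight margin bounds, and Hanneke and Kontorovich (2026) prove a sharp bound for the hard-margin SVM. Both are expressed through $R^2/\gamma^2$, which can be arbitrarily larger than $\Delta$. Aden-Ali et al. (2023) and Alon et al. (2026) convert combinatorial dimensions into optimal statistical rates. Those results take the dimension as given, and Theorem 4.1 supplies it for our class.

Several steps of our proof have classical origins. Criteria for common zeros of quadratic forms, such as Proposition A.1, go back to Bohnenblust and to Friedland and Loewy (1976); see also Agrachev and Lerario (2012). The sets $\mathcal C_r$ follow Li and Sze's (2008) description of higher-rank numerical ranges. The orthogonalization in Proposition A.2 is used by Knill, Laflamme, and Viola (2000) and by Li and Poon (2008). Proposition A.3 follows the usual proof of the centerpoint theorem, and Proposition A.4 obtains multipliers by McShane's (1973) penalty method. Parameterizing a system of few quadrics by its multipliers is central to the work of Grigoriev and Pasechnik (2005). Proposition A.5 combines the maximal-volume principle (Goreinov & Tyrtyshnikov, 2001) with a perceptron-type argument. To our knowledge, the approximation in Proposition A.4 and the resulting characterization are new.

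## 6. Conclusions and Future Work

We have determined the capacity of classifiers constrained by an elliptical generative prior, up to constants and a necessary logarithm. The result covers every closed constraint on a fixed number of linear and quadratic forms.

Like (2.2), our bounds concern hyperplanes through the origin. We have not given an efficient algorithm for evaluating $\Delta$ in general, although the estimates in Theorem 4.3 require only convex optimization and eigenvalue computations. The learner in the second part of Corollary 4.4 need not be efficient or output a member of $F$. It remains open whether a polynomial-time learner attains the same rate for nonconvex priors.

## Appendix A. Capacity of Quadratically Constrained Classifiers

The first two propositions construct spheres inside $W$.

**Proposition A.1.** *If $a\in\mathcal C_r$, then every subspace $V$ of codimension at most $r-k-1$ contains a unit vector $v$ with $q(v)=a$.*

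*Proof.* Let $v$ minimize $\|q(v)-a\|$ over the unit vectors of $V$, and suppose that $z=q(v)-a\ne0$. The span of the first $r$ eigenvectors of $Q(z)$ meets $V$ in dimension at least $k+1$. The intersection therefore contains a unit vector $g$ orthogonal to $Q_0v,\dots,Q_{k-1}v$. It satisfies $z^Tq(g)\le\lambda_r(Q(z))\le z^Ta$.

The unit vector $v_t=\sqrt{1-t}\,v+\sqrt t\,g$ has $q(v_t)-a=(1-t)z+t(q(g)-a)$. The derivative of the squared norm of this expression at $t=0$ is $2z^T(q(g)-a)-2\|z\|^2<0$. This contradicts minimality. ∎

**Proposition A.2.** *If $d\ge1$, $r>k(d+2)$ and $s_r>0$, there are a vector $u$ and a $d$-dimensional subspace $V\perp u$ such that $u+\sqrt{s_r}\,v\in W$ for every unit $v\in V$.*

*Proof.* Let $u,a$ attain $s_r$, and choose $v_1,\dots,v_d$ successively. At step $j$, consider the vectors in $\ker L$ orthogonal to $Q_ig$ for all $0\le i<k$ and $g\in\{u,v_1,\dots,v_{j-1}\}$. They form a subspace of codimension at most $k(d+1)\le r-k-1$. Proposition A.1 gives a unit vector $v_j$ in it with $q(v_j)=a$.

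Let $V$ be the span of the $v_j$. All cross terms vanish, so every unit $v\in V$ has $q(v)=a$. For the same reason, $w=u+\sqrt{s_r}\,v$ has $\|w\|=1$, $Lw=Lu$ and $q(w)=q(u)+s_ra$. Hence $w\in W$. ∎

The upper bound needs a dual description of $\mathcal C_r$.

**Proposition A.3.** *If $z_0+z^Ta\ge1$ for all $a\in\mathcal C_r$, then $z_0I+Q(z)$ has at most $k(r-1)$ eigenvalues smaller than $1$.*

*Proof.* The case $r>n$ is trivial. Otherwise, let $V$ be the span of the eigenvectors in question, and suppose that $\dim V>k(r-1)$. Let $K$ be the convex hull of $\{q(v):v\in V,\|v\|=1\}$. Then $z_0+z^Ta<1$ on $K$.

For $\zeta\in\mathbb R^{k-1}$, consider the compact convex set
$$K_\zeta=\{a\in K:\zeta^Ta\ge\lambda_r(Q(\zeta))\}.$$
It contains $q(v)$ for every unit $v\in V$ orthogonal to the first $r-1$ eigenvectors of $Q(\zeta)$. Any $k$ of these sets therefore intersect. By Helly's theorem in $\mathbb R^{k-1}$, all of them have a common point. That point lies in $K\cap\mathcal C_r$, a contradiction. ∎

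The next proposition is the main step. It places each admissible normal near a subspace of dimension $O(kr)$. The subspace depends on the normal, but only through $k$ real parameters.

**Proposition A.4.** *Let $\rho>\sqrt{s_r}$. Every $w\in W$ can be written as*
$$w=v+M^{-1}v'+M^{-1}L^T\nu,\qquad\|v\|,\|v'\|\le\rho,\quad\nu\in\mathbb R^k,$$
*where $M=z_0I+Q(z)$ is invertible and has at most $k(r-1)$ eigenvalues smaller than $1$.*

*Proof.* Put $\hat q(u)=(\|u\|^2,q(u))$. Let $\hat{\mathcal C}=\{0\}\cup\{(s,sa):s\ge0,a\in\mathcal C_r\}$, which is a closed convex cone. Write $g_0$ for the first coordinate of $g\in\hat{\mathcal C}$. For $N\ge1$, define on $\mathbb R^n\times\hat{\mathcal C}$
$$\Phi_N(u,g)=g_0-\|u-w\|^2-N\|\hat q(u)+g-\hat q(w)\|^2-N\|L(u-w)\|^2 .$$
If $\Phi_N(u,g)\ge0$, then
$$g_0\ge\|u-w\|^2+(\|u\|^2+g_0-1)^2 .\tag{A.1}$$
This forces $g_0\le3$ and confines $(u,g)$ to a compact set independent of $N$. Since $\Phi_N(w,0)=0$, the function $\Phi_N$ has a maximizer in this set. Both penalty terms are at most $3$ at the maximizer.

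Consequently, every limit point $(u,g)$ of the maximizers as $N\to\infty$ has $\hat q(u)+g=\hat q(w)$ and $Lu=Lw$. Since $w\in W$, Definition 3.3 gives $g_0\le s_r<\rho^2$ at such a point. By (A.1), we can fix $N$ whose maximizer $(u,g)$ has $\|u-w\|<\rho$. Set
$$(z_0,z)=2N(\hat q(u)+g-\hat q(w)),\qquad\nu=NL(w-u),\qquad v=w-u .$$

For $a\in\mathcal C_r$, moving $g$ in the direction $(1,a)$ keeps it in the cone. The derivative of $\Phi_N$ in that direction is $1-z_0-z^Ta$, which must be nonpositive. Thus Proposition A.3 applies to $z_0I+Q(z)$. The gradient with respect to $u$ vanishes, which gives
$$(z_0I+Q(z))u=v+L^T\nu .$$

Finally, increase $z_0$ by an $\eta>0$ so small that the resulting matrix $M$ is invertible and $v'=v+\eta u$ has norm at most $\rho$. The number of eigenvalues below $1$ does not increase. We have $Mu=v'+L^T\nu$ and $w=v+u$, as required. ∎

We next show that a few sample points suffice to represent such a normal on the whole sample.

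**Proposition A.5.** *Let $\xi_1,\dots,\xi_m$ lie within distance $B$ of a subspace $E$ of a Euclidean space, with $\dim E\le p$. For every vector $\psi$ and every $\eta>0$, there are a set $J$ with $|J|\le2p+4B^2\|\psi\|^2/\eta^2$ and a vector $\psi'\in S_J=\mathrm{span}\{\xi_j:j\in J\}$ such that $|\xi_i^T(\psi-\psi')|\le\eta$ for all $i$.*

*Proof.* We first find $J_0$ with $|J_0|\le2p$ and $\mathrm{dist}(\xi_i,S_{J_0})\le2B$ for all $i$. If the vectors span at most $2p$ dimensions, take a basis. Otherwise choose $2p$ of them with the largest Gram determinant.

Suppose that $t=\mathrm{dist}(\xi_i,S_{J_0})>0$, and let $G$ be the Gram matrix for $J_0\cup\{i\}$. By the cofactor formula and maximality, each diagonal entry of $G^{-1}$ is at most $t^{-2}$. Splitting the vectors along $E$ and $E^\perp$ gives $G=G'+G''$, where both terms are positive semidefinite, $\mathrm{rank}\,G'\le p$, and $\mathrm{tr}\,G''\le(2p+1)B^2$. Restricting to $\ker G'$ shows that the $p+1$ smallest eigenvalues of $G$ sum to at most $(2p+1)B^2$. By Cauchy–Schwarz,
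$$(p+1)^2\le(2p+1)B^2\,\mathrm{tr}\,G^{-1}\le(2p+1)^2B^2/t^2 .$$
Hence $t\le2B$.

Now start from $J=J_0$, and let $\psi'$ always be the projection of $\psi$ onto $S_J$. While some $i$ violates the desired inequality, add it to $J$. This decreases $\|\psi-\psi'\|^2$ by
$$\frac{(\xi_i^T(\psi-\psi'))^2}{\mathrm{dist}(\xi_i,S_J)^2}>\frac{\eta^2}{4B^2},$$
so at most $4B^2\|\psi\|^2/\eta^2$ indices are added. ∎

These propositions allow us to count the labelings that $W$ achieves with a margin.

**Proposition A.6.** *Let $h=(5k+256)(\Delta+1)$ and $m\ge h$. For any instances $x_1,\dots,x_m$ and reals $\tau_1,\dots,\tau_m$, there is a set $\mathcal P\subseteq\{-1,0,1\}^m$ with*
$$|\mathcal P|\le(kn)^k(2em/h)^{3h}$$
*and the following property. For every $w\in W$, some $\pi\in\mathcal P$ has $\pi_i=\mathrm{sgn}(w^Tx_i-\tau_i)$ whenever $|w^Tx_i-\tau_i|\ge\gamma/2$.*

*Proof.* Let $r=\Delta+1$ and $\rho^2=r\gamma^2/R^2$. The definition of $\Delta$ gives $\rho^2>s_r$. Let $X$ have rows $x_i^T$. Fix $w\in W$ and decompose it by Proposition A.4.

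*Step 1: a sparse representation.* Put $\xi_i=(x_i,M^{-1}x_i)$ and $\psi=(v,v')$, so that
$$w^Tx_i=\xi_i^T\psi+x_i^TM^{-1}L^T\nu .$$
Let $E_0$ be the span of the eigenvectors of $M$ with eigenvalues below $1$. Each $\xi_i$ lies within $\sqrt2R$ of $\{0\}\times E_0$, and $\|\psi\|^2\le2\rho^2$. Proposition A.5 with $\eta=\gamma/4$ selects at most $2k(r-1)+256r$ indices. Consider the $m\times(m+k)$ matrix
$$A=\big[\,X(I+M^{-2})X^T\quad XM^{-1}L^T\,\big].$$
The coefficients of $\psi'$, together with $\nu$, form a vector $c$ with at most $h$ nonzero entries and $\|Ac-Xw\|_\infty\le\gamma/4$.

*Step 2: eliminating the coefficients.* Let $U=\{i:|w^Tx_i-\tau_i|\ge\gamma/2\}$, and let $b_i=\mathrm{sgn}(w^Tx_i-\tau_i)$ for $i\in U$. Then
$$b_i((Ac)_i-\tau_i)\ge\gamma/4,\qquad i\in U.\tag{A.2}$$
Restrict the columns of $A$ in the support of $c$ to the rows $U$, and choose among them a basis of their span, indexed by $J$. The solutions of (A.2) supported on $J$ form a nonempty polyhedron containing no line, so it has a vertex. At that vertex, for some $T\subseteq U$ with $|T|=|J|\le h$, the matrix $A_{T,J}$ is invertible and $c_J=A_{T,J}^{-1}(\tau_T+\gamma b_T/4)$. Assign to $w$ the vector
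$$\pi=\mathrm{sgn}\big(A_{\cdot,J}A_{T,J}^{-1}(\tau_T+\gamma b_T/4)-\tau\big),\tag{A.3}$$
where the first term is zero if $J$ is empty. By (A.2), $\pi$ agrees with $b$ on $U$. Let $\mathcal P$ be the set of all vectors assigned in this way.

*Step 3: counting.* Each of $J$ and $(T,b_T)$ is a subset of size at most $h$ of a set of size at most $2m$. Together they take at most $(2em/h)^{2h}$ values. Once they are fixed, (A.3) depends only on $(z_0,z)\in\mathbb R^k$.

Expression (A.3) is unchanged when $A$ is replaced by $\tilde A=(\det M)^2A$, whose entries are polynomials in $(z_0,z)$ of degree at most $2n$. Multiplying by $(\det\tilde A_{T,J})^2>0$ shows that $\pi$ is a sign vector of $m$ polynomials of degree at most $4nh$. By Proposition 3.5, the number of such vectors is at most
$$\Big(\frac{32e\,nhm}{k}\Big)^k=(kn)^k\Big(32e\frac{h^2}{k^2}\Big)^k\Big(\frac mh\Big)^k\le(kn)^k\Big(\frac{2em}{h}\Big)^h .$$
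The last step uses $32ex^2\le(2e)^x$ for $x=h/k\ge5$. Multiplying the two counts finishes the proof. ∎

We can now prove the main result.

**Theorem 4.1.** *For every $k$-quadratic $W$ and every $\gamma>0$, with $h=(5k+256)(\Delta+1)$,*
$$\Delta/k-3\le\mathrm{fat}_W(\gamma)\le\max\{50h,\,2k\log_2(kn)\},$$
*and the lower bound holds with zero witnesses.*

*Proof.* For the lower bound, let $d=\lceil\Delta/k\rceil-3$. We may assume $d\ge1$. Since $\Delta>k(d+2)$ and $s_\Delta>0$, Proposition A.2 applies with $r=\Delta$. Take an orthonormal basis $v_1,\dots,v_d$ of $V$ and put $x_j=Rv_j$. For $b\in\{-1,1\}^d$, the vector $w=u+\sqrt{s_\Delta/d}\sum_jb_jv_j$ lies in $W$ and satisfies $b_jw^Tx_j=R\sqrt{s_\Delta/d}\ge\gamma$.

For the upper bound, suppose that $m\ge50h$ points are $\gamma$-shattered. The set $\mathcal P$ of Proposition A.6 then contains $\{-1,1\}^m$, so
$$m\le k\log_2(kn)+3h\log_2(2em/h).$$
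Since $3\log_2(2ex)\le x/2$ for $x\ge50$, the last term is at most $m/2$. Hence $m\le2k\log_2(kn)$. ∎

## Appendix B. Sharpness and Generalization

**Proof of Theorem 4.2.** Let $D=\lfloor\log_2n\rfloor\le n-1$ and $\ell(w)=w_n/\sqrt{1-1/400}$. The set $Z=\{w:\|w\|=1,\ell(w)=1\}$ is a sphere of radius $1/20$ and dimension $n-2\ge1$. Every nonempty relatively open subset of $Z$ spans $\mathbb R^n$. We can therefore choose linearly independent $w^1,\dots,w^n\in Z$ so that, for every $b\in\{-1,1\}^D$, one of them satisfies $b_iw_i>1/(40\sqrt D)$ for all $i\le D$.

We construct a prior admitting exactly these vectors. Define the matrix $T$ by $Tw^j=jw^j$. The quadratic forms
$$P(w)=\|Tw\|^2-\ell(Tw)^2,\qquad P'(w)=w^TTw-\ell(w)\ell(Tw)$$
vanish at every $w^j$. Put $\beta=1$, $\varphi=0.1$, $\theta=1-\varphi^2$ and $\ell_1=\ell_2=\theta\ell$. For $\eta\ge0$, define symmetric matrices by
$$\begin{aligned}
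w^T\Omega_1w&=\|w\|^2-\theta\ell(w)^2,\\
w^T\Omega_2w&=w^T\Omega_1w+\eta P(w),\\
w^T\Sigma_iw&=\theta\ell(w)^2+w^T\Omega_iw+(-1)^i\eta P'(w).
\end{aligned}$$
At $\eta=0$ we have $\Sigma_i=I$, $0\prec\Omega_i\preceq I$ and $0.99<\|t_i\|<1$, so $\alpha_i>0.89$. Fix $\eta>0$ small enough to preserve positive definiteness and these bounds on $\alpha_i$.

Write $g_i=\|\Omega_i^{1/2}w\|$. At $w=w^j$ we have $g_i=\varphi$, and both sides of each constraint in (2.1) equal $1$. Thus $w^j\in W$. Conversely, let $w\in W$. Squaring the constraints gives
$$\theta(\varphi\ell(w)-g_i)^2+(-1)^i\eta P'(w)\le0,\qquad i=1,2 .$$
Adding them yields $g_1=g_2=\varphi\ell(w)$, and then $P'(w)=0$. The equality $g_1=g_2$ gives $P(w)=0$. The equality $g_1=\varphi\ell(w)$, with $\|w\|=1$, gives $\ell(w)=1$. Consequently,
$$\|Tw-\ell(Tw)w\|^2=P(w)-2\ell(Tw)P'(w)=0 .$$
So $w$ is an eigenvector of $T$ with $\ell(w)=1$, and is therefore one of the $w^j$.

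The points $R\mathbf e_1,\dots,R\mathbf e_D$ are shattered at the stated margins, and $n$ functions cannot shatter more than $D$ points. Since $W$ contains no circle, Proposition A.2 with $d=2$ shows that $s_r=0$ for $r>20$. Hence $\Delta\le20$. ∎

**Proof of Theorem 4.3.**

*Part 1.* By (2.1), $W$ lies in the polyhedron defining $\kappa$. Let $c$ be its point of smallest norm. For $w\in W$ we have $(w-c)^Tc\ge0$, so $\|w-c\|^2\le1-\kappa^2$. Apply Proposition 3.4 with $p=0$. Under the hypotheses of (2.2), the inequality $\bar\mu_i\ge\|t_i\|$ gives
$$\kappa\ge\frac{\beta\sigma_i-\varphi\omega_i}{\|t_i\|}\ge\alpha_i-(1-\alpha_i)>0,\qquad i=1,2 .$$
Hence $1-\kappa^2\le1-(2\alpha-1)^2=4\alpha(1-\alpha)$.

*Part 2.* Here $W$ is exactly the intersection of the polyhedron with the unit sphere, and $c\in\mathrm{span}(t_1,t_2)$. Thus $c+\sqrt{1-\kappa^2}\,v\in W$ for every unit $v\perp t_1,t_2$. As in the proof of Theorem 4.1, this sphere shatters $d$ points whenever $d\le n-2$ and $d\le(1-\kappa^2)R^2/\gamma^2$.

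*Part 3.* Let $K$ be the closure of the given open set, so that $W$ consists of the unit vectors of $K$. The displayed function is a self-concordant barrier for $K$ with parameter $1+2+2=5$. For a barrier with parameter $\vartheta$, the ellipsoid $\mathcal E=\{v:v^THv\le1\}$ at its minimizer satisfies
$$w^*+\mathcal E\subseteq K\subseteq w^*+(\vartheta+2\sqrt\vartheta)\mathcal E$$
(Nesterov, 2004, Theorem 4.2.6). In our case the last factor is less than $10$.

Let $E$ be the span of the first $d$ eigenvectors of $H$. If $d<n$, the squared distance from any point of $W$ to $w^*+E$ is at most $100/\lambda_{d+1}(H)<100(d+1)\gamma^2/R^2$. If $d=n$, it is zero. Proposition 3.4 gives the upper bound.

For the lower bound, assume $d\ge2$ and take orthonormal $v_1,\dots,v_{d-1}\in E$ orthogonal to $w^*$. The vectors
$$w^*+\big((d-1)\lambda_d(H)\big)^{-1/2}\sum_jb_jv_j,\qquad b\in\{-1,1\}^{d-1},$$
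lie in $K$ and $\gamma$-shatter the points $Rv_j$ with zero witnesses. Normalizing them gives elements of $W$ and does not decrease the margins. ∎

**Proof of Corollary 4.4.**

*Part 1.* We use the double-sample argument of Vapnik and Chervonenkis. Let $\varepsilon$ be the stated bound, and note that $\varepsilon m\ge8$. A classifier with error above $\varepsilon$ makes at least $\varepsilon m/2$ errors on a second sample of size $m$ with probability at least $1/2$, by Chebyshev's inequality. So the failure probability is at most twice the probability that some $w\in W$ has margin $\gamma$ on the first sample and makes at least $\varepsilon m/2$ errors on the second.

Fix the $2m$ examples, and apply Proposition A.6 to the points $y_ix_i$ with $\tau_i=\gamma/2$. The event implies that some $\pi\in\mathcal P$ equals $1$ throughout the first sample and equals $-1$ at least $\varepsilon m/2$ times on the second. Under independent random swaps of paired examples, each $\pi$ has this property with probability at most $2^{-\varepsilon m/2}$. The failure probability is therefore at most
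$$2(5n)^5(4em/h)^{3h}2^{-\varepsilon m/2}=\delta .$$

*Part 2.* Regard each $w\in W$ as the partial classifier $\mathrm{sgn}(w^Tx)$, defined where $|w^Tx|\ge\gamma$. The VC dimension $d_0$ of this class is the largest number of points that are $\gamma$-shattered with zero witnesses. Theorem 4.1 gives $\Delta/5-3\le d_0=O(\Delta+\log n)$.

Aden-Ali et al. (2023) prove that every partial class of VC dimension $d_0$ has a learner whose error on any realizable distribution is $O((d_0+\log(2/\delta))/m)$ with probability $1-\delta$. This gives the upper bound. If $\Delta>20$, then $d_0\ge2$. In the stated range of $\varepsilon$ and $\delta$, learning all labelings of a set of $d_0\ge2$ points requires $\Omega((d_0+\log(1/\delta))/\varepsilon)$ examples (Ehrenfeucht et al., 1989). Applying this to a shattered set gives the lower bound. ∎
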